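\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cK}{\mathcal K}

\title{The stationary Poisson Hypothesis for quadratic spiking neurons:\\
a counterexample on a ring and a proof for one population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson Hypothesis asserts that the $M$ replicas of a randomly routed
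network of spiking neurons become independent as $M\to\infty$. It has been
proved on bounded time intervals, but it is used in the stationary regime. We
show that in this regime it can fail for purely excitatory Galves--L\"ocherbach
networks with quadratic intrinsic dynamics. We construct a directed ring, with
two different time constants, whose stationary replica system is partially
synchronised with probability exponentially close to one. Two replicas
therefore remain correlated in the limit. In contrast, we prove the stationary
Poisson Hypothesis at every coupling strength for one population of identical
quadratic neurons, with positive reset value and independent excitatory
transmission. After an exponentially decaying transient, the empirical measure
of this population is within order $M^{-1/2}$ of equilibrium, with a bound that
is uniform in time.
\end{abstract}

\section{Introduction}

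Mean-field descriptions of spiking networks are mostly used to predict what a
network does after a long time, for instance its stationary firing rates. Their
rigorous derivations usually concern a fixed time interval. Whether the two
regimes agree is a separate question, because a dependence between neurons that
is negligible on bounded intervals may build up over longer ones.

We study this question for Galves--L\"ocherbach (GL) networks \cite{GL}.
Informally, neuron $i$ spikes at rate $\lambda_i$ and is then reset to $r_i$.
Between its spikes,
\[
 d\lambda_i=\frac{1}{\tau_i}\Phi(\lambda_i)\,dt+\sum_{j\ne i}w(i,j)\,N_j(dt),
 \qquad w(i,j)\ge0,
\]
where $N_j$ is the spike train of neuron $j$. The choice $\Phi(x)=b-x$ gives
linear neurons, and $\Phi(x)=b+x^2$ gives quadratic ones.

Baccelli and Taillefumier \cite{BT} proposed to take $M$ replicas of such a
network and to deliver each spike to a randomly chosen replica. For linear
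neurons they conjectured the \emph{Poisson Hypothesis}: as $M\to\infty$, the
replicas become independent and their inputs become Poisson processes. From it
they derived equations for the stationary rates. The same assumption underlies
stationary computations for nonlinear models \cite{YT,Pap}. The hypothesis was
proved on bounded time intervals in \cite{BDT,Dav}. Avitabile and Davydov
\cite{AD}, whose paper is our starting point, treat quadratic neurons at a
fixed time, and then pass to a neural field with stochastic resets.

Less is known at large times. For one population with weights $J/M$, the limit
equation converges to equilibrium under weak coupling \cite{CTV}, and at any
coupling for regular initial data when there is no drift \cite{FL}. Cormier
\cite{Cor} proved local stability under a structural condition, and left global
convergence open. Limit equations can also oscillate, both for neurons
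\cite{CTV2,DL} and for queueing networks \cite{RSV}. An oscillating solution of
the limit equation does not by itself disprove the stationary Poisson
Hypothesis, since the stationary law of the finite system might give it no
weight.

In this paper we prove two results on the stationary law of the finite system.
\begin{enumerate}
\item \emph{The stationary Poisson Hypothesis is false for quadratic GL networks
with neuron-dependent time constants} (Theorem~\ref{th:fail}). The example is an
excitatory directed ring. Its replicas synchronise spontaneously, although two
given replicas exchange spikes at a rate of order $1/M$. We know of no earlier
counterexample for a GL network.
\item \emph{It is true for one population of identical neurons}, with positive
reset value and independent transmission, at every excitatory coupling
(Theorem~\ref{th:hold}). The synaptic jumps need not be small, and the error is
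of order $M^{-1/2}$.
\end{enumerate}

In the counterexample, a chain of noisy neurons filters the spikes of an almost
periodic neuron and returns their first harmonic with the sign reversed. The
replicas then follow, approximately, a noisy Kuramoto model \cite{Kur}. The
idea that synaptic filtering can destabilise asynchronous firing goes back to
\cite{AvV}, and cascades of exponential filters appear in \cite{DL}. To
identify the stationary law we compare the exponential costs of gaining and
losing synchrony, in the manner of Freidlin and Wentzell \cite{FW}.

The positive result rests on a comparison principle. If the randomness is
attached to the order of the resets rather than to the neurons, then each spike
time of the finite network is a nondecreasing function of the previous ones.
Monotone recursions of this kind are familiar in queueing theory \cite{BF}.
Ours plays the role of the self-averaging property in the proof of the Poisson
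Hypothesis for queues by Rybko and Shlosman \cite{RS}. For deterministic
oscillators, the desynchronising effect of excitation with an increasing drift
is known from \cite{MS,CDRZ}.

The models are defined in Section~\ref{sec:model}, the results are stated in
Section~\ref{sec:main}, and the proofs are in Section~\ref{sec:proofs}.

\section{Formal model definition}\label{sec:model}

A \emph{neuron with drift $F$ and reset $r>0$} has a state
$\lambda\in[r,\infty)$. It spikes with stochastic intensity $\lambda(t-)$, and
its state is then set to $r$. Otherwise it follows $\dot\lambda=F(\lambda)$,
except for upward jumps caused by other neurons, which we call \emph{kicks}.

\begin{definition}[Replica system of a quadratic GL network]\label{def:rmf}
Fix a finite set of types, constants $b,\tau_j,r_j>0$, and weights
$w(i,j)\ge0$ for $i\neq j$. For $M\ge2$, the $M$-replica system consists of
neurons $(m,j)$, $1\le m\le M$, with states $\lambda_{m,j}$, drifts
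$(b+x^2)/\tau_j$ and resets $r_j$. When $(m,j)$ spikes, for each type $i\ne j$ a
replica $m'$ is drawn independently and uniformly from
$\{1,\dots,M\}\setminus\{m\}$, and $(m',i)$ receives the kick $w(i,j)$.
\end{definition}

This is the system of \cite{AD}, with the normalisation absorbed in the
weights, except that the time constant may depend on the type, as in \cite{BT}.

For a single population we allow more general drifts and kicks.

\begin{assumption}\label{ass}
We have $r>0$. The drift $F$ is nondecreasing and locally Lipschitz on
$[r,\infty)$, and $0\le F(x)\le Cx^2$ for some $C$. The process
$(U(\theta))_{\theta\ge0}$ is a subordinator, that is, a finite nondecreasing
L\'evy process started at $0$.
\end{assumption}

\begin{definition}[One population]\label{def:pool}
The network has $M\ge2$ neurons with drift $F$ and reset $r$. Put $h=1/(M-1)$.
At each spike, the other neurons receive independent kicks distributed as
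$U(h)$. We write $\hat\nu_t$ for the empirical measure of the states.

The corresponding \emph{dynamics under the Poisson Hypothesis} is a single
neuron with spike train $N$ such that
\begin{equation}\label{eq:PH}
 \lambda(t)=\lambda(0)+\int_0^tF(\lambda(s))\,ds+U(\Theta(t))
 +\int_0^t\bigl(r-\lambda(s-)\bigr)N(ds),
 \qquad \Theta(t)=\E N(0,t]<\infty .
\end{equation}
Here $\lambda(0)$, $U$ and the spiking noise are independent. We write $\nu_t$
for the law of $\lambda(t)$.
\end{definition}

If $U$ is compound Poisson, each spike produces a Poisson number of kicks, each
sent to a uniformly chosen other neuron. With jump size $J/(K-1)$ and jump rate
$K-1$, \eqref{eq:PH} describes the $K$ neurons of \cite{AD} under the Poisson
Hypothesis when weights, resets and initial laws are all equal. If
$U(\theta)=J\theta$, the network is the all-to-all network with weights
$J/(M-1)$, and \eqref{eq:PH} is the spatially homogeneous neural field of
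\cite{AD}.

Both finite systems have a unique stationary law (Lemma~\ref{lem:erg}). We say
that the \emph{stationary Poisson Hypothesis} holds if, under this law and as
$M\to\infty$, any fixed number of replicas become independent and their inputs
become independent processes with stationary independent increments. In
Definition~\ref{def:pool}, a replica is a single neuron.

\section{Main results}\label{sec:main}

\begin{theorem}[Failure on a ring]\label{th:fail}
There is a network as in Definition~\ref{def:rmf}, with types $0,\dots,n$, with
$\tau_1=\dots=\tau_n$, and with positive weights exactly on the ring
$0\to1\to\dots\to n\to0$, that has the following property. For some continuous
function $\chi$ of modulus one, some $c>0$ and all large $M$, the stationary
$M$-replica system satisfies
\[
 \P\biggl(\Bigl|\frac1M\sum_{m=1}^M\chi(\lambda_{m,0})\Bigr|\ge\frac1{250}\biggr)
 \ge1-e^{-cM},
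 \qquad |\E\chi(\lambda_{1,0})|\le\frac1{500}.
\]
Consequently
\[
 \liminf_{M\to\infty}\Bigl(\E\bigl[\chi(\lambda_{1,0})\overline{\chi(\lambda_{2,0})}\bigr]
 -|\E\chi(\lambda_{1,0})|^2\Bigr)>10^{-5},
\]
and the stationary Poisson Hypothesis fails.
\end{theorem}

In particular, propagation of chaos for this replica system is not uniform in
time. The construction uses $\tau_0\ne\tau_1$. We do not decide the case of a
common time constant, and the theorem says nothing about linear networks.

For probability measures on $[r,\infty)$, let
$d(\nu,\nu')=\sup_x|\nu[r,x]-\nu'[r,x]|$.

\begin{theorem}[Validity for one population]\label{th:hold}
Under Assumption~\ref{ass}, there are a probability measure $\nu_*$ and
constants $\beta,\gamma,C>0$, depending only on $F$, $r$ and the law of $U$,
with the following properties.
\begin{enumerate}
\item For every initial law, \eqref{eq:PH} has a solution, unique in law, and
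\[
 d(\nu_t,\nu_*)\le Ce^{-\gamma t}d(\nu_0,\nu_*),\qquad
 |\Theta(t)-\beta t|\le C\,d(\nu_0,\nu_*).
\]
\item For every $M\ge2$, every initial state, and all $t\ge0$ and $u>0$,
\[
 \P\bigl(d(\hat\nu_t,\nu_*)>Ce^{-\gamma t}+u\bigr)\le Ce^{-\gamma Mu^2}.
\]
\item In the stationary network, as $M\to\infty$, the states at time $0$ and the
subsequent cumulative inputs of any fixed number of neurons converge in
finite-dimensional distributions. The limits are all independent. The states
have law $\nu_*$, and the inputs are copies of $(U(\beta t))_{t\ge0}$.
\end{enumerate}
\end{theorem}

There is no restriction on the size of $U$, and no moment condition on the
initial law.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ may change from line to line. The notation introduced in
Sections~\ref{sec:fail} and~\ref{sec:hold} is local to each of them.

\subsection{Preliminaries}

We use two classical inequalities \cite[Appendix~B and Chapter~25]{SW}. If $X$
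is a real local martingale started at $0$, with jumps bounded by $a$ and
predictable variation $V$, then
\begin{equation}\label{eq:freed}
 \P\Bigl(\sup_{s\le t}|X_s|\ge u,\ V_t\le v\Bigr)
 \le2\exp\Bigl(-\frac{u^2}{2(v+au)}\Bigr).
\end{equation}
If $\xi_1,\dots,\xi_k$ are independent with values in $[0,\infty]$, not
necessarily with the same law, then, with absolute constants,
\begin{equation}\label{eq:dkw}
 \P\Bigl(\sup_x\Bigl|\sum_{i}\bigl(\mathbf 1_{\xi_i\le x}-\P(\xi_i\le x)\bigr)\Bigr|>u\Bigr)
 \le Ce^{-cu^2/k}.
\end{equation}

Let $F$ and $r$ be as in Assumption~\ref{ass}. We call the evolution of a neuron
up to its next spike a \emph{life}. It is specified by a starting time $s$, a
starting value $x\ge r$, a nondecreasing input $I\ge0$ that vanishes before $s$,
and an independent unit exponential \emph{threshold}. Set
\[
 X(t)=x+I(t)+\int_{s\wedge t}^tF(X(u))\,du,\qquad
 \Lambda(t)=\int_{s\wedge t}^tX(u)\,du .
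\]
The life \emph{ends} when $\Lambda$ reaches the threshold. Since
$(\log(X-I))'\le C(1+I/r)X$, the function $\Lambda$ tends to infinity if $X$
explodes. From then on we put $X=\Lambda=\infty$. Thus a life ends before it
explodes, and $e^{-\Lambda}$ is continuous.

\begin{lemma}\label{lem:comp}
If two lives satisfy $s'\wedge t\le s\wedge t$, $x'\ge x$, and $I'\ge I$ up to
time $t$, then $X'\ge X$ up to time $t$, and
$\Lambda'(t)\ge\Lambda(t)+r(s\wedge t-s'\wedge t)$.
\end{lemma}

\begin{proof}
For $s\le u\le t$ we have $(X-X')_+(u)\le\int_s^u(F(X)-F(X'))_+$. As $F$ is
nondecreasing and locally Lipschitz, Gronwall's lemma gives $X\le X'$. The
second claim follows because $X'\ge r$.
\end{proof}

\begin{lemma}\label{lem:erg}
The finite systems of Definitions~\ref{def:rmf} and~\ref{def:pool} do not
explode. Each has a unique stationary law, which is exchangeable over replicas
and attracts every initial law.
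\end{lemma}

\begin{proof}
Let $Q$ be the number of neurons. Choose $B$ such that the kicks caused by a
spike are all at most $B$ with positive probability. Among $Q+1$ consecutive
spikes, two come from the same neuron. With conditional probability bounded
below, all the kicks in this stretch are at most $B$ and all the new thresholds
exceed $1$. The stretch then lasts at least a fixed positive time. Hence spikes
do not accumulate.

Let $t_0$ be small. The current thresholds are all below $t_0$ times the least
reset value with a fixed positive probability. So, from any state and with
probability bounded below, each neuron spikes exactly once in $[0,t_0]$, with
kicks at most $B$. The state is then in a fixed compact set. From this set,
consider the event that during the next $t_0$ the neurons spike exactly once
each, in a prescribed order, with kicks at most $B$. On this event the spike
times and kicks have a density bounded below with respect to Lebesgue measure
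times the law of the kicks, and they determine the final state. This is
Doeblin's condition. Exchangeability follows from uniqueness.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fail}}\label{sec:fail}

\paragraph{The network.}
Take positive integers $n\equiv4\pmod 8$ and $p$, and numbers $v\in(0,1/2]$ and
$\mu\in(0,1/4]$. Put
\begin{gather*}
 w_j=v^{2^{j-1}},\qquad W=w_1\cdots w_n,\qquad
 \kappa=\frac{8}{3\pi}\,W(4\sqrt2)^{-n},\\
 T=\frac{p\pi}2,\qquad \tau=\frac{\kappa\mu}4,\qquad \Delta=\kappa\mu p,\qquad b=\tau^2 .
\end{gather*}
The \emph{relays} $j=1,\dots,n$ have $\tau_j=26T$, $r_j=4$ and $w(j,j-1)=w_j$.
The \emph{oscillator} has $\tau_0=\tau$, $r_0=\tau\mu^2$ and $w(0,n)=\tau\mu$.

Write $\lambda_{m,0}=\tau\tan\phi_m$ with $\phi_m\in(0,\pi/2)$. The phase
$\phi_m$ moves at unit speed, and is reset to $\arctan\mu^2$ at rate
$\tau\tan\phi_m$. A kick advances it by $\mu\cos^2\phi_m+O(\mu^2)$, and by at
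most $\mu$. Let $\av\cdot$ denote the average over replicas, and set
\[
 \psi_m(t)=4(\phi_m(t)-t)\bmod2\pi,\qquad Z_k=\av{e^{ik\psi}},\qquad
 \chi(x)=e^{4i\arctan(x/\tau)}.
\]
At multiples of $T$ the $Z_k$ are functions of the state, and
$Z_1=\av{\chi(\lambda_{\cdot,0})}$.

Let $\eps\in(0,1)$ be a tolerance, to be fixed at the end as an absolute
constant. We choose $n$, $v$, $p$ and $\mu$ in this order, and then let
$M\to\infty$. An event is \emph{very likely} if, for all sufficiently small
$\mu$ and every initial state, it has probability at least $1-C'e^{-c'M}$.
Primed constants may depend on $\eps,n,v,p$, but \emph{not on $\mu$}, $M$ or the
initial state. A random quantity is $o(1)$ if, for each fixed $\delta>0$, its
modulus is very likely at most $\delta$. Up to and including
Lemma~\ref{lem:filter}, unprimed constants may depend on $n$. Afterwards they
are absolute.

\paragraph{Spike counts on one block.}
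Let $A_j(I)$ be the number of spikes of type $j$ in an interval
$I\subset[0,T]$, divided by $M$, and let $A=\sum_jA_j$. For a relay neuron put
$x=\lambda-4$ and $y=\min(x,1)$. The drift increases $y$ at rate at most $1/T$.

Call a spike \emph{low} if it comes from a relay with $x<1$ or from an
oscillator with $\phi<\pi/4$. Low spikes are dominated by a Poisson process
$\Pi$ of rate $5(n+1)M$. Any other spike lowers $y$ by $1$, or $\phi$ by at
least $1/2$. The other spikes therefore contribute at most
$1+|I|/T+w_jA_{j-1}(I)$ to $A_j(I)$ for $j\ge1$, and at most
$\pi+2|I|+2\mu A_n(I)$ to $A_0(I)$. Summing, and using $w_j,2\mu\le1/2$, gives
\begin{equation}\label{eq:count}
 A(I)\le C(1+|I|)+2\Pi(I)/M .
\end{equation}
So it is very likely that $A(I)\le C$ for all $I$ with $|I|\le1$. The total
spike count is a unit Poisson process evaluated at its compensator. Hence this
compensator is very likely at most $CTM$ at time $T$.

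By \eqref{eq:freed}, a martingale obtained by centring jumps of size $O(1/M)$ at
spike times is thus $o(1)$, uniformly on $[0,T]$. We centre resets and spike
counts by their compensators. We centre kicks by averaging over the target
replica. Averaging over all $M$ replicas instead of the $M-1$ admissible ones
costs $O(M^{-2})$ per spike, and we include this in the martingale error.

Call an oscillator \emph{steady} if, during $[0,T]$, it receives at most
$\mu^{-1/2}$ kicks and does not spike at a phase below $\pi/2-\sqrt\mu$. Such
early spikes have intensity at most $\tau/\sqrt\mu\le\sqrt\mu$ per neuron. With
\eqref{eq:count}, this shows that the fraction of unsteady oscillators is
$o(1)$. The counting argument above, applied to them alone, shows that they
contribute $o(1)$ to $A_0[0,T]$. For small $\mu$, a steady oscillator spikes
$p+O(1)$ times and satisfies, on the circle,
\begin{equation}\label{eq:steady}
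 |\psi(t)-\psi(0)|\le Cp\sqrt\mu\qquad(0\le t\le T).
\end{equation}
At each of its spikes, $\psi(0)+4t$ is within $Cp\sqrt\mu$ of $2\pi\mathbb Z$.

The next lemma says that the relays transmit only the mean and the first
harmonic.

\begin{lemma}\label{lem:filter}
One can choose $n,v,p$ and a real constant $\Omega$, independent of $\mu$, with
the following property. Let $g\sim\sum_l\hat g_le^{4ilt}$ be measurable and
$\pi/2$-periodic, with $|g|\le1$. Then it is very likely, with constants
independent of $g$, that
\begin{equation}\label{eq:filter}
 \Bigl|\int_0^Tg\,dA_n-p\Omega\hat g_0
 +\frac{3\pi}8\kappa p\bigl(\hat g_1\overline{Z_1(0)}+\hat g_{-1}Z_1(0)\bigr)\Bigr|
 \le\eps\kappa p .
\end{equation}
\end{lemma}

\begin{proof}
Consider relay $j$. Up to martingale errors, which are very likely at most
$1/T$ on $[0,T]$, we have
\begin{align}
 d\av y&=a(t)\,dA_{j-1}-\bigl(4\av y+\av{xy}\bigr)dt+a_0(t)\,dt,\label{eq:y1}\\
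 d\av{y^2}&\le\bigl(2w_j\av y+w_j^2\bigr)dA_{j-1}-\av{(4+x)y^2}\,dt+2\,dt/T .\label{eq:y2}
\end{align}
Here $0\le a_0\le1/T$, and $a=\av{\min(y+w_j,1)-y}$ lies between
$w_j(1-2\av y)$ and $w_j$. Variation of constants in \eqref{eq:y1} gives
$\av y(t)\le e^{-4t}+Cw_j+C/T$. Hence
$\int_0^T\av y\,dA_{j-1}\le C(1+w_jT)$. Since $xy\le(4+x)y^2$, \eqref{eq:y2}
then yields
\[
 \int_0^T\av{xy}\,dt\le C(1+w_j^2T).
\]
Let $\cK g(t)=\int_0^\infty e^{-4u}g(t+u)\,du$, so that $|\cK g|\le1/4$ and
$(\cK g)'=4\cK g-g$. Apply the product rule to $\av y\,\cK g$, using
\eqref{eq:y1} and integrating the martingale error by parts. The last two
bounds give
\[
 \int_0^Tg\av y\,dt=w_j\int_0^T\cK g\,dA_{j-1}+O(1+w_j^2T).
\]
The compensator of $dA_j$ is $(4+\av x)\,dt$, and $0\le x-y\le xy$. Therefore,
very likely,
\[
 \int_0^Tg\,dA_j=4T\hat g_0+w_j\int_0^T\cK g\,dA_{j-1}+O(1+w_j^2T).
\]
We iterate this from $j=n$ down to $j=1$. Since
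$w_n\cdots w_{j+1}w_j^2=vW$, we get
\[
 \int_0^Tg\,dA_n=p\Omega_0\hat g_0+W\int_0^T\cK^ng\,dA_0+O(1+vWp),
\]
with $\Omega_0$ real and depending only on $n$ and $v$.

The function $\cK^ng$ is periodic and $2$-Lipschitz. The description of the
steady oscillators therefore gives, very likely,
\[
 \int_0^T\cK^ng\,dA_0=p\av{\cK^ng(-\psi(0)/4)}+O(1)
 =p\sum_l\frac{\hat g_l\,Z_{-l}(0)}{(4-4il)^n}+O(1).
\]
As $n\equiv4\pmod8$, we have $(4\mp4i)^{-n}=-(4\sqrt2)^{-n}$. With
$\Omega=\Omega_0+4^{-n}W$, the left side of \eqref{eq:filter} is thus at most
\[
 \frac{3\pi}{8}\kappa p\sum_{|l|\ge2}\Bigl(\frac2{1+l^2}\Bigr)^{n/2}+Cv\kappa p+C .
\]
Choose $n$ large, then $v$ small, and then $p$ large.
\end{proof}

\paragraph{The averaged dynamics.}
For $k=1,2$, the function $J_k(\phi)=(1-e^{-4ik\phi})\tan\phi$ is bounded and
Lipschitz on $[0,\pi/2)$. Let $s_k=\frac14\int_0^{\pi/2}J_k$. The substitution
$u=\sin^2\phi$ gives
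\[
 \Re s_1=\int_0^1u\,du=\frac12,\qquad
 \Re s_2=4\int_0^1u(1-2u)^2\,du=\frac23 .
\]
Define
\[
 B_k(Z)=k\bigl(Z_{k-1}Z_1-Z_{k+1}\overline{Z_1}\bigr)-s_kZ_k .
\]
Let $\mm_k$ be the compensated sum, over the oscillator spikes, of
$M^{-1}e^{ik\psi}(e^{-4ik\phi}-1)$, evaluated for the spiking neuron just before
its spike. Its jumps are at most $2/M$. Its predictable variation on $[0,T]$ is
at most $C\tau T/M\le C\Delta/M$.

\begin{lemma}\label{lem:block}
Let $\alpha=2\mu p\Omega$, and define $e_k$ by
\begin{equation}\label{eq:block}
 Z_k(T)=e^{ik\alpha}\bigl(Z_k(0)+\Delta B_k(Z(0))\bigr)+\mm_k(T)+e_k,\qquad k=1,2 .
\end{equation}
Then $|e_k|\le C'\Delta(1+A[0,T])$ always. Moreover, it is very likely that
\begin{enumerate}
\item[(a)] $|e_k|\le20\eps\Delta$ for $k=1,2$, and
\item[(b)] for every real $\vartheta$, the predictable variation of
$\Re(e^{i\vartheta}\mm_1)$ on $[0,T]$ is at least $c\Delta/M$.
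\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\psi$ changes only at resets and kicks. A reset changes
$e^{ik\psi}$ by $e^{ik\psi}(e^{-4ik\phi}-1)+O(\mu^2)$. So resets contribute
\[
 \mm_k(T)-\tau\int_0^T\av{e^{ik\psi}J_k(\phi)}\,dt+O(\mu^2A_0[0,T])
\]
to $Z_k(T)-Z_k(0)$. Each kick contributes $O(\mu/M)$. Since $\Delta=\kappa p\mu$,
the first assertion follows.

By \eqref{eq:steady}, the phase of a steady oscillator is within $o(1)$ of
$((\psi(0)+4t)\bmod2\pi)/4$, outside a set of times of measure $o(1)$. The
integral above is thus $4ps_kZ_k(0)+o(1)$, and $4p\tau=\Delta$. In the same
way, the variation in (b) equals
\[
 \frac{\Delta}{4M}\Bigl(\Bigl\langle\int_0^{\pi/2}
 \bigl(\cos(\vartheta+\psi(0)-4\phi)-\cos(\vartheta+\psi(0))\bigr)^2\tan\phi\,d\phi
 \Bigr\rangle+o(1)\Bigr).
\]
The inner integral is a positive continuous periodic function of
$\vartheta+\psi(0)$. This proves (b).

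Let $z$ be the $2\pi$-periodic function equal to $\cos^2(\theta/4)$ on
$[0,2\pi)$. Its Fourier coefficients include $\hat z_0=1/2$ and
$\hat z_{\pm1}=\mp2i/(3\pi)$. After averaging over targets, the kicks contribute
\[
 4ik\mu\int_0^T\av{e^{ik\psi(t-)}z(\psi(t-)+4t)}\,dA_n+\mu\,o(1).
\]
We replace the integrand by
\[
 g(t)=\av{e^{ik\psi(0)}z(\psi(0)+4t)},\qquad\text{for which}\quad
 \hat g_l=\hat z_lZ_{k+l}(0).
\]
The function $z$ takes values in $[0,1]$ and is Lipschitz away from its jump. By
\eqref{eq:steady}, the change in the integrand is at most $o(1)+\tilde g(t)$,
where $\tilde g(t)$ is the fraction of replicas with $\psi(0)+4t$ within
$Cp\sqrt\mu$ of $2\pi\mathbb Z$. Both $g$ and $\tilde g$ are determined by the
initial state, so Lemma~\ref{lem:filter} applies to them. The Fourier
coefficients of $\tilde g$ are $o(1)$, whence
$\int\tilde g\,dA_n\le\eps\kappa p+o(1)$. Applying \eqref{eq:filter} to $g$, we
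find that the kicks contribute
\[
 ik\alpha Z_k(0)+k\Delta\bigl(Z_{k-1}Z_1-Z_{k+1}\overline{Z_1}\bigr)(0),
\]
up to an error of at most $16\eps\Delta+\mu\,o(1)$. Putting the result in the
form \eqref{eq:block} costs a further $C'\mu^2$. This proves (a).
\end{proof}

We now take $\mu$ such that $L=1/\Delta$ is an integer and $\Delta\le\eps$, and
run the system for $L$ blocks. Put $\tilde Z_k^l=e^{-ik\alpha l}Z_k(lT)$. The
fields $B_k$ commute with these rotations, so
\begin{equation}\label{eq:slow}
 \tilde Z_k^l=\tilde Z_k^0+\Delta\sum_{j<l}B_k(\tilde Z^j)+\tilde\mm_k(lT)+E_k^l,
 \qquad 0\le l\le L .
\end{equation}
Here $\tilde\mm_k$ is the martingale formed from the rotated increments of the
$\mm_k$, and $E_k^l$ is the sum of the rotated errors. The predictable variation
of $\tilde\mm_k$ on $[0,LT]$ is at most $C/M$. Let $\mm^*$ be the largest value
of $|\tilde\mm_1|$ and $|\tilde\mm_2|$ on this interval. By \eqref{eq:freed},
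\begin{equation}\label{eq:mstar}
 \P(\mm^*>u)\le Ce^{-cu^2M}\qquad(0<u\le1).
\end{equation}
It is essential that these constants are absolute, so that they do not depend
on $\eps$.

\begin{lemma}\label{lem:G}
For small enough $\mu$, all large $M$ and every initial state, there is an event
$G$ with $\P(G^c)\le e^{-M}$ on which $|E_k^l|\le21\eps$ for all $k,l$, and the
predictable variation of $\Re\tilde\mm_1$ on $[0,LT]$ is at least $c_1/M$. The
constant $c_1>0$ is absolute.
\end{lemma}

\begin{proof}
Let $\xi_l=0$ if (a) and (b) of Lemma~\ref{lem:block} hold in block $l$.
Otherwise let $\xi_l=1+A(lT,(l+1)T]$. By \eqref{eq:count} and the
Cauchy--Schwarz inequality, for $0<\theta\le1$,
\[
 \E\bigl[e^{\theta M\xi_l}\mid\text{history up to }lT\bigr]
 \le1+C'e^{-c'M/2}e^{C'\theta M}.
\]
This is at most $2$ for large $M$ if $\theta$ is small, and $\theta$ can be
chosen independently of $\mu$. Therefore
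\[
 \P\Bigl(\sum_{l<L}\xi_l>\delta L\Bigr)\le2^Le^{-\theta\delta LM}.
\]
Take $\delta=\min(1/2,\eps/C')$, with $C'$ from the first assertion of
Lemma~\ref{lem:block}. Take $\mu$ so small that $\theta\delta L\ge2$. The event
$G=\{\sum\xi_l\le\delta L\}$ then has the required properties.
\end{proof}

We fix $\mu$ from now on, subject to one more smallness requirement in the last
paragraph of the proof. We measure synchrony by
\[
 Y(Z)=|Z_1|e^{-3|Z_2|/2},\qquad Y^l=Y(Z(lT)).
\]
Note that $Y^l\le|Z_1(lT)|\le5Y^l$.

\begin{lemma}\label{lem:log}
On $G$, for $0\le l\le L$,
\[
 Y^l\ge\min\bigl(e^{l\Delta/4}Y^0,\,1/120\bigr)-C(\eps+\mm^*).
\]
\end{lemma}

\begin{proof}
Let $\zeta_k(s)$, $0\le s\le1$, interpolate linearly the values
$\tilde Z_k^0+\Delta\sum_{j<l}B_k(\tilde Z^j)$ at $s=l\Delta$. Put
$\eta=\eps+\mm^*$. The functions $\zeta_k$ are bounded by an absolute constant.
By \eqref{eq:slow}, $|\zeta_k(s)-\tilde Z_k^l|\le C\eta$ for
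$l\Delta\le s\le(l+1)\Delta$. Using $|\tilde Z_k^l|\le1$ and the values of
$\Re s_k$, we obtain, almost everywhere,
\[
 |\zeta_1|'\ge\bigl(\tfrac12-|\zeta_2|\bigr)|\zeta_1|-C\eta,\qquad
 |\zeta_2|'\le-\tfrac23|\zeta_2|+4|\zeta_1|+C\eta .
\]
In the derivative of $Y=Y(\zeta(s))$ the terms in $|\zeta_2|$ cancel, and
\[
 Y'\ge Y\bigl(\tfrac12-6|\zeta_1|\bigr)-C\eta
 \ge Y\bigl(\tfrac12-30Y\bigr)-C\eta .
\]
A nonnegative solution of $Y'=Y(\frac12-30Y)$ satisfies $Y'\ge Y/4$ whenever
$Y\le1/120$. Comparison with such a solution, by Gronwall's lemma, proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
All bounds below are uniform over the stated initial conditions, for large $M$.

\emph{Synchrony is hard to lose.} Suppose that $Y^0\ge1/200$ and that $\eps$ is
below an absolute constant. By Lemma~\ref{lem:log} and \eqref{eq:mstar}, there
is an absolute $c_0\in(0,1]$ such that
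\begin{equation}\label{eq:keep}
 \P\Bigl(\min_{l\le L}Y^l\ge\tfrac1{250},\ Y^L\ge\tfrac1{200}\Bigr)\ge1-Ce^{-c_0M}.
\end{equation}

\emph{A little synchrony is cheap to create.} Start from any state, and let
$X=\Re\tilde\mm_1(LT)$ have predictable variation $V\le C/M$. For
$0<\theta\le1/2$, the exponential local martingale associated with
$\theta M\Re\tilde\mm_1$ has terminal value $e^{\theta MX-\Psi_\theta}$, where
\[
 \theta^2M^2V/4\le\Psi_\theta\le\theta^2M^2V .
\]
Indeed, $x^2/4\le e^x-1-x\le x^2$ for $|x|\le1$. For $\theta\le1/4$ it follows
that $\E e^{2\theta MX}\le e^{C\theta^2M}$. The same holds at stopping times, so
the local martingale is bounded in $L^2$ and has mean one. Splitting this mean
according to the event $G\cap\{X\le u\}$ gives
\[
 1\le e^{\theta uM-c_1\theta^2M/4}
 +e^{C\theta^2M}\bigl(\P(G,\,X>u)+e^{-M}\bigr)^{1/2}.
\]
Take $\theta=8u/c_1$. For every fixed $u>0$ below an absolute constant, we
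obtain $\P(G,\,X>u)\ge e^{-Cu^2M}$.

Let $y_*\ge\eps$. If $G$ holds and $Y^l<y_*$ for all $l\le L$, then
$|\tilde Z_1^l|$ and $|B_1(\tilde Z^l)|$ are at most $Cy_*$, and
\eqref{eq:slow} gives $|X|\le Cy_*$. We can therefore fix an absolute constant
$y_*\in(0,1/200)$ such that, if $\eps\le y_*$,
\begin{equation}\label{eq:seed}
 \P\Bigl(\max_{l\le L}Y^l\ge y_*\Bigr)\ge e^{-c_0M/2}.
\end{equation}

\emph{A little synchrony grows.} Now fix $\eps$ to be a sufficiently small
absolute multiple of $y_*$. Since $e^{1/4}>5/4$, Lemma~\ref{lem:log} and
\eqref{eq:mstar} show that $Y^0\ge y_*$ implies $Y^L\ge\min(9Y^0/8,1/200)$ with
probability tending to one. Combine a bounded number of such steps with
\eqref{eq:seed}. We get an integer $H$, independent of $M$, such that from any
state the sequence $Y^l$ reaches $[1/200,1]$ within $H$ blocks with probability
at least $\frac12e^{-c_0M/2}$.

\emph{The stationary law.} Let $l_M=H\lceil2Me^{c_0M/2}\rceil$. By the Markov
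property, $Y^l$ reaches $[1/200,1]$ by block $l_M$ except with probability
$e^{-M}$. By \eqref{eq:keep}, it then stays at least $1/250$ up to block $l_M$
except with probability $Cl_Me^{-c_0M}$. Hence
$\P(Y^{l_M}<1/250)\le e^{-c_0M/4}$ from every initial state. Starting from the
stationary law and using $|Z_1|\ge Y$, we obtain the first claim of the theorem.

At time $\pi/4$ we have
$\av{\chi(\lambda_{\cdot,0})}=-Z_1(\pi/4)=-Z_1(0)+o(1)$, by \eqref{eq:steady}.
By stationarity the left side has expectation $\E Z_1(0)$. So
$|\E\chi(\lambda_{1,0})|=|\E Z_1(0)|\le1/500$ for large $M$, provided $\mu$ was
taken small enough. Finally, exchangeability gives
\[
 \E|Z_1(0)|^2=\frac1M+\Bigl(1-\frac1M\Bigr)
 \E\bigl[\chi(\lambda_{1,0})\overline{\chi(\lambda_{2,0})}\bigr],
\]
and $250^{-2}-500^{-2}>10^{-5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hold}}\label{sec:hold}

\paragraph{A monotone fixed-point equation.}
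A \emph{count} is a nondecreasing function $\Theta:[0,\infty)\to[0,\infty)$. It
drives a family of lives. The initial life starts at time $0$, with law $\nu_0$
and input $U(\Theta(\cdot))$. For $\eta>0$, life $\eta$ starts from $r$ at time
$\inf\{u:\Theta(u)\ge\eta\}$, with input $U((\Theta(\cdot)-\eta)_+)$.

For $x\in[r,\infty]$, say that a life has \emph{passed $x$} at time $t$ if it
has ended or $X(t)>x$. Let $q_{\nu_0}(t,x)$ and $q_\eta(t,x)$ be the
probabilities of not having passed $x$, and set
\[
 H_t(x;\Theta)=1-q_{\nu_0}(t,x)+\int_0^\infty\bigl(1-q_\eta(t,x)\bigr)\,d\eta .
\]
We omit $x$ when $x=\infty$, so that $H_t(\Theta)$ is the mass of lives that have
ended. The function $H_t(x;\Theta)$ is nondecreasing in $t$ and, by
Lemma~\ref{lem:comp}, in $\Theta$. Moreover $H_t(\Theta)$ is continuous in $t$
and vanishes at $t=0$.

For a solution of \eqref{eq:PH}, decomposing according to the last spike before
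$t$ gives
\begin{equation}\label{eq:fix}
 \nu_t[r,x]=1+\Theta(t)-H_t(x;\Theta),\qquad\text{and so}\qquad
 \Theta(t)=H_t(\Theta).
\end{equation}
Conversely, let $\Theta$ solve the second equation. Then it is continuous, and
$d\Theta$ solves the linear renewal equation for the mean spike measure of a
neuron driven by $U\circ\Theta$. When that equation is iterated, the remainder
tends to zero by dominated convergence, because the spikes of such a neuron do
not accumulate. So $\Theta$ is the mean spike count, and \eqref{eq:PH} holds.

Choose $\ell>0$ such that a life started from $r$, with input at most $U(4)$,
lasts longer than $\ell$ with probability at least $1/2$. For
$\bar\Theta(t)=2+2t/\ell$, the lives $\eta\in(\bar\Theta(t)-2,\bar\Theta(t))$ have
$q_\eta(t)\ge1/2$. Thus $H_t(\bar\Theta)\le\bar\Theta(t)$. The Knaster--Tarski
theorem, on the complete lattice of counts below $\bar\Theta$, now gives a
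solution. Its uniqueness is proved after Lemma~\ref{lem:finite}.

For any solution, $\int_0^{\Theta(t)}q_\eta(t)\,d\eta\le1$. By the choice of
$\ell$, the function $\Theta$ therefore increases by at most $2$ on each interval
of length $\ell$. It also increases at rate at least $r$.

\paragraph{The equilibrium.}
Let $q^\beta(a,x)$ be the probability that a life started from $r$ at time $0$,
with input $U(\beta\,\cdot)$, has not passed $x$ at time $a$. Fix $a,\delta>0$.
For $\beta'$ close to $\beta$, Lemma~\ref{lem:comp} places $q^{\beta'}(a)$ between
$q^\beta(a+\delta)$ and $q^\beta(a-\delta)$. Also $q^\beta(a)\le e^{-ra}$. Hence
$\beta\int_0^\infty q^\beta(a)\,da$ is continuous in $\beta>0$. It tends to $0$
with $\beta$, and is at least $1$ at $\beta=2/\ell$. Fix $\beta\le2/\ell$ at
which it equals $1$, and put
\[
 \nu_*[r,x]=\beta\int_0^\infty q^\beta(a,x)\,da .
\]

We also need counts with an infinite past. Let $\Theta$ be continuous and
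nondecreasing on $\R$, with $\Theta(u)-\beta u$ bounded for $u\le0$. Define the
lives $\eta\in\R$ as before, and let
\[
 \tilde H_t(x;\Theta)=1+\int_\R\bigl(\mathbf 1_{\eta>0}-q_\eta(t,x)\bigr)\,d\eta .
\]
This functional is nondecreasing in $\Theta$, and adding a constant to $\Theta$
adds the same constant to it. For the line $\Theta(u)=\beta u+y$ it equals
$1+\beta t+y-\nu_*[r,x]$.

Extend a solution of \eqref{eq:fix} by $\Theta(u)=\beta u$ for $u<0$, and put
$d_0=d(\nu_0,\nu_*)$. The lives $\eta<0$ that survive to time $0$ then act as an
initial life with law $\nu_*$. The probability of not passing $x$ is a
nonincreasing function of the starting value, with values in $[0,e^{-rt}]$.
Consequently
\begin{equation}\label{eq:past}
 |H_t(x;\Theta)-\tilde H_t(x;\Theta)|\le d_0e^{-rt}\qquad(t\ge0).
\end{equation}
For $g\ge0$, write $[g]_t=\int_0^\infty re^{-rv}\max_{[t-v,t]}g\,dv$.

\begin{lemma}\label{lem:two}
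Let $\Theta\le\Theta'$ be counts with an infinite past, and let
$g=\Theta'-\Theta$. Then
\begin{equation}\label{eq:up}
 \tilde H_t(x;\Theta')-\tilde H_t(x;\Theta)\le[g]_t .
\end{equation}
If $\Theta(t)-\Theta(t-\ell)\le4$, then, with $c_2=re^{-r\ell}/2$,
\begin{equation}\label{eq:low}
 \tilde H_t(\Theta')-\tilde H_t(\Theta)\ge c_2\int_{t-\ell}^tg .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $g\le a$, and that $g=0$ on $[t-v,t]$. Put
$\theta=\Theta(t-v)$. The lives $\eta>\theta$ are the same under both counts. For
the others, comparison with $\Theta+a$ gives $q'_\eta\ge q_{\eta-a}$. The
difference in \eqref{eq:up} is then at most
\[
 \int_{-\infty}^\theta(q_\eta-q_{\eta-a})\,d\eta
 =\int_{\theta-a}^\theta q_\eta\,d\eta\le ae^{-rv}.
\]
If we only know that $g\le a$, the difference is at most $a$. In general, apply
these bounds to consecutive members of the sequence $\min(\Theta',\Theta+ka)$,
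$k\ge0$. Their sum is at most $[g]_t+a$, and $a\downarrow0$ gives \eqref{eq:up}.

Let $\delta_\eta$ be the measure of
$\{u\in[t-\ell,t]:\Theta(u)<\eta\le\Theta'(u)\}$. Lemma~\ref{lem:comp} gives
$q_\eta-q'_\eta\ge q_\eta(1-e^{-r\delta_\eta})$. If $\delta_\eta>0$, then
$\eta>\Theta(t-\ell)$, so $q_\eta\ge1/2$. Hence
$q_\eta-q_\eta'\ge c_2\delta_\eta$, and integration in $\eta$ gives
\eqref{eq:low}.
\end{proof}

The next proof follows the oscillation argument used in H\"older estimates for
nonlocal equations \cite{Sil}.

\begin{lemma}\label{lem:osc}
Let $D(t)=\Theta(t)-\beta t$ for an extended solution. Then $|D|\le Cd_0$, and
there is $\gamma\in(0,r)$ such that
\[
 \operatorname{osc}_{[t,\infty)}D\le Cd_0e^{-\gamma t}\quad(t\in\R),\qquad
 d(\nu_t,\nu_*)\le Cd_0e^{-\gamma t}\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
Let $g=\pm(D-y)$, with $y$ constant. Compare both $\Theta$ and the line
$\beta u+y$ with their maximum. Equations \eqref{eq:fix}--\eqref{eq:low} give
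\begin{equation}\label{eq:key}
 g(t)\ge c_2\int_{t-\ell}^tg_+-B_t(g),\qquad B_t(g)=[g_-]_t+d_0e^{-rt},
 \qquad t\ge0 .
\end{equation}
If $g\ge0$ on $[s,t]$, then $B_t(g)=e^{-r(t-s)}B_s(g)$.

\emph{A maximum principle.} Let $C_1=2e^{r\ell}/(c_2r\ell^2)$. We claim that, for
$L\ge\ell$ and $s+L\ge0$,
\begin{equation}\label{eq:max}
 g\ge0\text{ on }[s,s+L]\quad\Longrightarrow\quad
 g\ge-C_1e^{-rL}B_s(g)\text{ on }[s,\infty).
\end{equation}
Take $A>C_1e^{-rL}B_s(g)$, and let $z(u)=-A(1-e^{-r(u-s-L+\ell)})$. Suppose that
$t>s+L$ is the first time after $s+L$ at which $g(t)=z(t)$. The function
$g-z(t)$ is nonnegative on $[s,t]$, and at least $z(\cdot)-z(t)$ on
$[t-\ell,t]$. Applying \eqref{eq:key} to it gives
\[
 0\ge\tfrac12c_2r\ell^2Ae^{-r(t-s-L+\ell)}-e^{-r(t-s)}B_s(g)>0 .
\]
This contradiction proves \eqref{eq:max}. With $s=-\ell$, $L=\ell$ and
$g=\pm D$, we get $|D|\le C_1d_0$.

\emph{Decay of the oscillation.} We construct nested intervals $I_k$ of length
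$\omega_k=\omega d_0\varrho^k$ such that $D\in I_k$ on $[k\ell,\infty)$. Here
$\omega\ge2C_1$ is large, $\varrho\in(e^{-r\ell},1)$ is close to $1$, and $I_0$
contains the whole range of $D$.

Given $I_0,\dots,I_k$, put $s=k\ell$. The functions $\max I_k-D$ and $D-\min I_k$
are nonnegative on $[s,\infty)$ and add up to $\omega_k$. One of them, which we
call $g$, has $\int_{s+\ell/2}^{s+\ell}g\ge\ell\omega_k/4$. The intervals are
nested, so $g_-\le\omega_k(\varrho^{-j}-1)$ on $[s-j\ell,\infty)$. Hence, for
$t\ge s$,
\[
 B_t(g)\le\eps\omega_k,\qquad
 \eps=\frac1\omega+\sum_{j\ge1}(\varrho^{-j}-1)e^{-r(j-1)\ell}.
\]
The choice of $\omega$ and $\varrho$ makes $\eps$ as small as we wish.

Fix $L\ge\ell$ with $C_1e^{-rL}\le1/4$. Apply \eqref{eq:key} on successive
intervals of length $\ell/2$. If $\eps$ is small, this gives $g\ge a\omega_k$ on
$[s+\ell,s+\ell+L]$, where $a\in(0,1)$ depends only on $c_2$, $\ell$ and $L$. If
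also $\eps\le a$, then $B_{s+\ell}(g-a\omega_k)\le2a\omega_k$. By \eqref{eq:max},
$g\ge a\omega_k/2$ on $[s+\ell,\infty)$. So $I_{k+1}$ exists once
$\varrho\ge1-a/2$. This proves the oscillation bound, with
$e^{-\gamma\ell}=\varrho$.

Finally, compare $\Theta$ with the line $\beta u+D(t)$. By \eqref{eq:fix},
\eqref{eq:past} and \eqref{eq:up},
\[
 d(\nu_t,\nu_*)\le\bigl[\,|D-D(t)|\,\bigr]_t+d_0e^{-rt}\le Cd_0e^{-\gamma t}.
 \qedhere
\]
\end{proof}

\paragraph{The finite network.}
Give independent thresholds and independent copies of $U$ to $M$ initial lives
and to further lives $k=1,2,\dots$. Under an integer-valued count $S$, an
initial life has input $U(hS(\cdot))$. Life $k$ starts from $r$ when $S$ reaches
$k$, and has input $U(h(S(\cdot)-k)_+)$. Each life uses its own copy of $U$. Let
$H^M_t(x;S)$ be $h$ times the number of lives that have passed $x$ at time $t$.
By Lemma~\ref{lem:comp}, \emph{$H^M_t(x;S)$ is nondecreasing in $S$ for every
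realisation}. When $x=\infty$, it depends only on the values of $S$ before $t$.

We realise the network by assigning life $k$ to the neuron that emits the $k$th
spike. This gives the correct law, since each spike uses a fresh threshold and
fresh increments of the subordinators. From now on $S$ is the spike count of
the network, and $T_k$ is its $k$th spike time. Then
\begin{equation}\label{eq:fixM}
 hS(t)=H^M_t(S),\qquad (1+h)\,\hat\nu_t[r,x]=1+h+hS(t)-H^M_t(x;S).
\end{equation}

Suppose that the initial states are independent, and let $\nu_0$ be the average
of their laws. Deterministic initial states are allowed. Let $S'$ be a
deterministic integer-valued count, and $\Theta'$ any count. Compare life $k$
with the lives $\eta\in((k-1)h,kh)$, or with the lives $\eta\in(kh,(k+1)h)$. This
gives
\begin{equation}\label{eq:disc}
\begin{aligned}
 hS'\le\Theta'&\ \Longrightarrow\ \E H^M_t(x;S')\le H_t(x;\Theta')+h,\\
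 hS'\ge\Theta'&\ \Longrightarrow\ \E H^M_t(x;S')\ge H_t(x;\Theta')-h .
\end{aligned}
\end{equation}
Under $S'$ the lives are independent. If $hS'$ is bounded by a constant,
\eqref{eq:dkw} shows that $H^M_t(x;S')$ is within $\delta$ of its mean except
with probability $Ce^{-cM\delta^2}$. This holds simultaneously for all $t$ when
$x=\infty$, and simultaneously for all $x$ when $t$ is fixed.

\begin{lemma}\label{lem:finite}
Let $\Theta$ solve \eqref{eq:fix} with initial law $\nu_0$. For each $L$ there
are $C,c>0$, independent of $M$ and of the initial laws, such that for
$0<\delta\le1$,
\[
 \P\bigl(\Theta((u-\delta)_+)\le hS(u)\le\Theta(u+\delta)\text{ for all }u\le L\bigr)
 \ge1-Ce^{-cM\delta^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta/h$ exceeds a large constant, since otherwise the
bound is trivial. Let $\sigma=\Theta^{-1}$, and fix an integer
$R>\bar\Theta(L+1)$. For $0\le\theta\le R$, define a late and an early schedule,
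\[
 \sigma^+(\theta)=\sigma(\theta)+\delta(1+\theta),\qquad
 \sigma^-(\theta)=\max_{\eta\le\theta}\bigl(\sigma(\eta)-\delta(1+\eta)\bigr)_+ .
\]
Let $\Theta^\pm(t)$ be the measure of
$\{\theta\in[0,R]:\sigma^\pm(\theta)\le t\}$. We claim that
\begin{equation}\label{eq:slack}
 H_{\sigma^+(\theta)}(\Theta^+)\ge\theta+c\delta,\qquad
 H_{\sigma^-(\theta)}(\Theta^-)\le\theta-c\delta\quad\text{if }\sigma^-(\theta)>0 .
\end{equation}
Under $\Theta$, the lives started by time $\sigma(\theta)$ have total mass
$1+\theta$, and mass $1$ survives. At least half of the surviving mass belongs
to the initial life and the lives $\eta\le\theta-1/2$. Translate time so that
$\sigma^+(\theta)$ coincides with $\sigma(\theta)$. In the translated schedule,
each index $\eta\le\theta$ arrives earlier by $\delta(\theta-\eta)$, and the
initial life starts earlier by $\delta(1+\theta)$. By Lemma~\ref{lem:comp}, the
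surviving mass is at most $1-(1-e^{-r\delta/2})/2$. This is the first
inequality.

For the second, let $\theta'\le\theta$ attain the maximum in $\sigma^-(\theta)$.
Then $\sigma^-(\theta')=\sigma^-(\theta)$, and indices above $\theta'$ do not
affect which lives have ended by this time. Translate time so that
$\sigma^-(\theta')$ coincides with $\sigma(\theta')$. Each $\eta\le\theta'$ now
arrives later by at least $\delta(\theta'-\eta)$, and the initial life starts
later by $\delta(1+\theta')$. So the surviving mass is at least
$1+(e^{r\delta/2}-1)/2$, and the ended mass is at most $\theta'-c\delta$.

For $1\le k\le R/h$, let $t_k^+=\sigma^+((k-1)h)$ and $t_k^-=\sigma^-(kh)$. Their
counting functions satisfy $hS^+\ge\Theta^+$ and $hS^-\le\Theta^-$. By
\eqref{eq:disc}, \eqref{eq:slack} and \eqref{eq:dkw}, except with probability
$Ce^{-cM\delta^2}$,
\[
 H^M_{t_k^-}(S^-)<kh\le H^M_{t_k^+}(S^+)\qquad\text{for all }k\le R/h .
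\]
The first inequality is trivial when $t_k^-=0$. On this event we show by
induction that $t_k^-\le T_k\le t_k^+$. Assume this for the indices below $k$.
If $T_k>t_k^+$, then $S\ge S^+$ before $t_k^+$, and
\[
 kh\le H^M_{t_k^+}(S^+)\le H^M_{t_k^+}(S)=hS(t_k^+)<kh .
\]
If $T_k<t_k^-$, then $S\le S^-$ before $T_k$, and
\[
 kh=H^M_{T_k}(S)\le H^M_{T_k}(S^-)\le H^M_{t_k^-}(S^-)<kh .
\]
Both are impossible. Therefore
\[
 \sigma(kh)-\delta(1+R)\le T_k\le\sigma((k-1)h)+\delta(1+R),\qquad k\le R/h .
\]
Replacing $\delta$ by $\delta/(1+R)$ gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hold}]
Take independent initial states with law $\nu_0$. By Lemma~\ref{lem:finite},
$hS$ converges in probability to every solution of \eqref{eq:fix}. The solution
is therefore unique, and Lemma~\ref{lem:osc} completes part 1.

For part 2, start from a deterministic state and let $\nu_0=\hat\nu_0$. Let
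$L\ge1$ and $h\le\delta\le1$. On the event of Lemma~\ref{lem:finite}, $S$ lies
on $[0,L]$ between the deterministic counts
$\lceil\Theta((\cdot-\delta)_+)/h\rceil$ and
$\lfloor\Theta(\cdot+\delta)/h\rfloor$. Lemma~\ref{lem:comp} gives
\[
 H_L\bigl(x;\Theta((\cdot-\delta)_+)\bigr)\ge H_{L-\delta}(x;\Theta),\qquad
 H_L\bigl(x;\Theta(\cdot+\delta)\bigr)\le H_{L+\delta}(x;\Theta).
\]
By monotonicity, \eqref{eq:disc} and \eqref{eq:dkw}, except with probability
$C_Le^{-c_LM\delta^2}$ we have
\[
 H_{L-\delta}(x;\Theta)-2\delta\le H^M_L(x;S)\le H_{L+\delta}(x;\Theta)+2\delta
 \qquad\text{for all }x .
\]
Then \eqref{eq:fix}, \eqref{eq:fixM} and Lemma~\ref{lem:osc} give
\begin{align*}
 d(\hat\nu_L,\nu_*)&\le\max_\pm d(\nu_{L\pm\delta},\nu_*)
 +\Theta(L+\delta)-\Theta(L-\delta)+C\delta\\
 &\le Ce^{-\gamma L}d(\hat\nu_0,\nu_*)+C\delta ,
\end{align*}
with $C$ independent of $L$. Choose $L_0\ge1$ with $Ce^{-\gamma L_0}\le1/2$. For
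$L\in[L_0,2L_0]$, the Markov property gives nonnegative variables $\xi_j$ with
\[
 d(\hat\nu_{(j+1)L},\nu_*)\le\tfrac12d(\hat\nu_{jL},\nu_*)+\xi_j,\qquad
 \E e^{cM\xi_j^2}\le C .
\]
By Jensen's inequality, $\sum_{j<k}2^{j+1-k}\xi_j$ satisfies the same moment
bound with $c/4$ in place of $c$. Every $t\ge L_0$ equals $kL$ for an integer
$k$ and some $L\in[L_0,2L_0]$. Part 2 follows after decreasing $\gamma$, and
increasing $C$ to cover $t<L_0$.

Under the stationary law, part 2 with $t\to\infty$ shows that
$d(\hat\nu_0,\nu_*)\to0$ in probability. By exchangeability, any fixed number
of states become independent with law $\nu_*$. Lemma~\ref{lem:finite}, applied
conditionally on the initial state, and part 1 give $hS(t)\to\beta t$ in
probability. The input of neuron $i$ can also be realised as
$U_i(h(S(t)-S_i(t)))$. Here $S_i$ counts its own spikes, and the $U_i$ are
independent copies of $U$, independent of the initial state. Exchangeability
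gives $\E[S_i(t)/(S(t)\vee1)]\le1/M$, so $hS_i(t)\to0$ in probability. Since
$U_i$ is almost surely continuous at $\beta t$, part 3 follows.
\end{proof}

\end{document}
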